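# The limits of voxel-based treatment planning governed by kinetic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study radiotherapy planning with a regularized quadratic dose functional and a non-negative distributed source, constrained by the Boltzmann Continuous Slowing-Down equation with bounded, energy-independent cross sections. Frank, Herty and Sandjo take the stopping power independent of position and motivate this by voxel data. We determine how far this reasoning reaches. Consider stopping powers between two positive constants, with prescribed concave moduli of continuity in position and in energy. The optimal plans of their voxel models always converge under refinement if and only if at least one modulus satisfies Osgood's condition. If neither does, we construct a single stopping power for which every rule of sampling or averaging on cubes of side $2^{-j}$ gives divergent doses for a fixed source, and divergent plans for a suitable prescription. In that case there is also a prescription for which no finite set of linear measurements, even if taken at every energy, determines the plans of all smooth stopping powers in the class to better than a fixed error.

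## 1 Introduction

A radiation treatment is planned on an image of the patient. A CT scan divides the body into voxels, each voxel is assigned a material, and the source is optimized for the resulting piecewise constant body. For charged particles the decisive material property is the stopping power, since it determines where they come to rest. One expects a finer scan to bring the computed plan closer to the right one. We ask when this is true.

Let $Z\subset\mathbb R^3$ be a bounded convex domain with smooth boundary and diameter $d$. Put $I=[0,\epsilon_{\max}]$ and $Y=Z\times\mathbb S^2\times I$. As in [7], the energy axis is reversed, so that $\epsilon$ increases along a particle's path. The Boltzmann Continuous Slowing-Down equation with stopping power $S(x,\epsilon)$ and source $q$ is

$$
\partial_\epsilon(S\psi)+\Omega\cdot\nabla_x\psi+\sigma_t(x)\psi=K\psi+q,\qquad 
K\psi=\int_{\mathbb S^2}\sigma_s(x,\Omega'\cdot\Omega)\,\psi(x,\Omega',\epsilon)\,d\Omega', \tag{1}
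$$

with $\psi=0$ on the inflow boundary and at $\epsilon=0$. The dose is

$$
D_Sq(x)=\int_I\int_{\mathbb S^2}S\psi\,d\Omega\,d\epsilon .
$$

Given a prescription $\bar D\in L^2(Z)$, we minimize

$$
J_S(q)=\int_Z\frac{\alpha_1}{2}(D_Sq-\bar D)^2+\int_Y\frac{\alpha_2}{2}(q-\bar q)^2
\quad\text{over}\quad L^2_{ad}=\{q\in L^2(Y):q\ge0\}. \tag{2}
$$

The first term is the dose functional from the introduction of [7], and the second is the control cost from its main theorem. That theorem tracks the energy-resolved flux in place of the dose; see Section 6.

Frank, Herty and Sandjo [7] assume that $S=S(\epsilon)$ is continuous and positive. They suggest treating a heterogeneous body by coupling such problems across voxels. Later work admits dependence on $x$ under differentiability assumptions. Tervo, Kokkonen, Frank and Herty [14] develop an $L^2$ theory. Kyprianou, Pim and Pryer [10] treat a model with angular diffusion for $S\in W^{1,\infty}$ monotone in energy. We know of no earlier sharp condition for the convergence of voxel plans.

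For general continuity equations, Osgood's condition [12] gives uniqueness [2]. Colombo and Kumar [5] showed that every non-Osgood modulus allows non-unique trajectories from a set of positive measure; see also [11]. For rough fields, smoothing need not select a solution [4, 6]. In these examples the vector field is designed freely. In (1) it is $\Omega/S(x,\epsilon)$: particles move on straight lines, and one scalar function must act on a set of lines of positive measure before the dose is affected. For a continuous layered medium, almost every trajectory is in fact unique (Section 6).

Our example is spherically symmetric. It merges particles on their way towards the centre and lets them separate on their way out. Small waves in between make the voxel size decide on which side they leave. The use of a Cantor set together with time reversal also appears in [5].

## 2 Main result

A *modulus* is a continuous, non-decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. This includes $\omega\equiv0$. We fix two moduli $\omega_1,\omega_2$ and use the following assumptions.

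- **A1** The functions $\sigma_t\in L^\infty(Z)$ and $\sigma_s\in L^\infty(Z\times[-1,1])$ are non-negative.
- **A2** The weights $\alpha_1,\alpha_2\in L^\infty(Z)$ are bounded below by a positive constant, and $\bar q\in L^2_{ad}$.
- **A3** $S_{\min}\le S\le S_{\max}$, where $0<S_{\min}<S_{\max}$ are fixed.
- **A4** $|S(x,\epsilon)-S(x',\epsilon')|\le\omega_1(|x-x'|)+\omega_2(|\epsilon-\epsilon'|)$.

Let $\mathcal S$ be the set of functions on $\bar Z\times I$ satisfying (A3) and (A4).

**Definition 2.1.** Take a grid of half-open cubes of side $h$, in any position and orientation. For each cube $Q$ meeting $\bar Z$, take a probability measure $m_Q$ on $\bar Q\cap\bar Z$. The corresponding *voxel model* of a continuous function $S$ is

$$S_h(x,\epsilon)=\int S(x',\epsilon)\,dm_Q(x'),\qquad x\in Q .$$

A stopping power is *regular* if it satisfies (A3) and is either Lipschitz or a voxel model.

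A *scan* is a finite family $m_1,\dots,m_N$ of finite signed measures on $\bar Z$. The *data* of $S$ are the functions $\epsilon\mapsto\int S(x,\epsilon)\,dm_j(x)$.

Voxel models include both cell averages and point samples. For regular $S$, problem (2) has a unique minimizer $q^*(S,\bar D)$ by Proposition 3.3. We call it the *optimal plan*.

**Theorem 2.2.** *Assume (A1) and (A2).*

*(a) Suppose that $\omega_1$ or $\omega_2$ is Osgood, and let $\bar D\in L^2(Z)$. For each $S\in\mathcal S$ there is $q^*(S,\bar D)\in L^2_{ad}$ such that $q^*(S_n,\bar D)\to q^*(S,\bar D)$ in $L^2(Y)$ whenever regular $S_n$ converge uniformly to $S$. The plans of voxel models converge as $h\to0$, uniformly over $S\in\mathcal S$ and over the choice of model.*

*(b) Suppose that neither modulus is Osgood. There are $S\in\mathcal S$, radially symmetric about a point of $Z$, and a bounded $q_0\in L^2_{ad}$ with the following property. For every sequence of voxel models $S_h$, $h=2^{-j}$, the doses $D_{S_h}q_0$ have no weak limit in $L^2(Z)$, and there is $\bar D\ge0$ for which $q^*(S_h,\bar D)$ does not converge in $L^2(Y)$.*

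*(c) Suppose that neither modulus is Osgood. There are $\bar D\ge0$ and $\delta>0$ such that every scan admits two $C^\infty$ functions $S^+,S^-\in\mathcal S$ with identical data and*

$$\|q^*(S^+,\bar D)-q^*(S^-,\bar D)\|_{L^2(Y)}\ge\delta .$$

**Remark 2.3.** The stopping powers of [7] correspond to $\omega_1\equiv0$. By (a), one may allow $\omega_1(r)=r\log(1/r)$ near $0$ and still ask only for continuity in energy. Parts (b) and (c) apply when both moduli equal $r\log^{2}(1/r)$ near $0$. The counterexample can therefore be Hölder continuous of every order below one. Since $S_{\max}-S_{\min}$ is arbitrary, it can also be as close to a constant as we wish.

## 3 Existence and stability of the minimizer

Throughout this section (A1) and (A2) hold. Unmarked norms are $L^2$ norms, and sources and test functions are extended by zero outside $Z$.

Let $S$ be regular. For $(x,\Omega,\epsilon)\in Y$, let $E$ solve

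$$E'(s)=S(x+s\Omega,E(s)),\qquad E(0)=\epsilon,$$

up to the first value $s=\ell$ at which $x+s\Omega\in\partial Z$ or $E=\epsilon_{\max}$. Inside a voxel, $r(E(s))-s$ is constant, where $r'=1/S$. This is the substitution of [7], and it shows that $E$ is unique for voxel models too.

The inverse of $\epsilon\mapsto E(s)$ is Lipschitz, uniformly in $x,\Omega,s$. For Lipschitz $S$ this follows from Gronwall's lemma. For a voxel model, each of the boundedly many voxels on a line contributes a factor of at most $S_{\max}/S_{\min}$. Put

$$
Rf(x,\Omega,\epsilon)=\int_0^\ell e^{-\int_0^s\sigma_t(x+s'\Omega)\,ds'}f(x+s\Omega,\Omega,E(s))\,ds .
$$

This operator integrates the adjoint equation $-S\partial_\epsilon\lambda-\Omega\cdot\nabla\lambda+\sigma_t\lambda=f$ with zero outflow and terminal values.

**Definition 3.1.** A function $\psi\in L^2(Y)$ is a *weak solution* of (1) if it satisfies Duhamel's formula $\psi=R^*(K\psi+q)$.

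We have $E(s)\ge\epsilon+S_{\min}s$. Minkowski's inequality and the change of variable $\epsilon\mapsto E(s)$ therefore give $\|e^{\kappa\epsilon}Rf\|\le C_S\kappa^{-1}\|e^{\kappa\epsilon}f\|$ for all $\kappa>0$. The operator $K$ is bounded and self-adjoint, and it commutes with the weight. Taking $\kappa$ large, we obtain a unique weak solution by a Neumann series. The adjoint of the dose operator is

$$
\Lambda_Sg:=D_S^*g=\sum_{k\ge0}(RK)^kR(Sg). \tag{3}
$$

Both $\Lambda_S$ and $D_S$ preserve non-negativity. The constant $C_S$ may blow up under refinement, but the estimates below do not depend on it. For $\lambda\in L^2(Y)$, write

$$\mathcal A_\tau\lambda=\frac1{2\pi\tau^2}\int_{\epsilon_{\max}-\tau}^{\epsilon_{\max}}\int_{\mathbb S^2}\lambda\,d\Omega\,d\epsilon .$$

**Lemma 3.2.** *The following statements hold uniformly over regular $S$.*

1. *For $g\in L^2(Z)$ there is $\varphi_g\in L^2(Z\times\mathbb S^2)$, independent of $S$, with $|\Lambda_Sg|\le\varphi_g$ and $\|\varphi_g\|\le C\|g\|$.*
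2. *For $g\ge0$ we have $0\le\Lambda_Sg-R(Sg)\le C\|g\|_{L^4(Z)}$.*
3. *For $g\in L^2(Z)$ we have $\mathcal A_\tau\Lambda_Sg\to g$ in $L^2(Z)$ as $\tau\to0$.*

**Proof.** For $\varphi=\varphi(x,\Omega)$, put $T\varphi=\int_0^\infty e^{-\kappa S_{\min}s}\varphi(x+s\Omega,\Omega)\,ds$. If $|f|\le e^{-\kappa\epsilon}\varphi$, then $|Rf|\le e^{-\kappa\epsilon}T\varphi$. Fix $\kappa$ so large that $TK$ has norm at most $1/2$ on $L^2$ and on $L^\infty$. Then

$$
|f|\le\varphi\quad\Longrightarrow\quad\sum_k|(RK)^kf|\le W\varphi:=e^{\kappa\epsilon_{\max}}\sum_k(TK)^k\varphi , \tag{4}
$$

and the bound holds term by term. The operator $W$ is bounded on both spaces and does not depend on $S$. Statement 1 follows because $|R(Sg)|\le S_{\max}\int_0^d|g(x+s\Omega)|\,ds$.

For statement 2, polar coordinates and Hölder's inequality give

$$KR(Sg)\le C\int_Z\frac{g(x')}{|x-x'|^{2}}\,dx'\le C\|g\|_{L^4}.$$

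Now apply (4) to $f=RKR(Sg)$.

For statement 3, note that $\Lambda_Sg=R(Sg+K\Lambda_Sg)$ and $\ell\le(\epsilon_{\max}-\epsilon)/S_{\min}$. With statement 1 and Minkowski's inequality, this gives $\|\mathcal A_\tau\Lambda_S\|\le C$. So it suffices to treat $g\in C_c(Z)$. In that case $\Lambda_Sg$ is bounded by (4), hence it is $O(\epsilon_{\max}-\epsilon)$, and $RK\Lambda_Sg=O((\epsilon_{\max}-\epsilon)^2)$. Since $S\,ds=dE$, we also have $R(Sg)=(\epsilon_{\max}-\epsilon)(g(x)+o(1))$ uniformly as $\epsilon\to\epsilon_{\max}$. Integration gives the claim. ∎

**Proposition 3.3.** *For regular $S$, problem (2) has a unique minimizer, characterized by*

$$
q=\Big(\bar q+\alpha_2^{-1}\Lambda_S\big(\alpha_1(\bar D-D_Sq)\big)\Big)^+ . \tag{5}
$$

*With constants independent of the regular stopping powers $S,S'$, we have $\|q^*(S,\bar D)\|\le C(1+\|\bar D\|)$ and*

$$
\|q^*(S,\bar D)-q^*(S,\bar D')\|\le C\|\Lambda_S(\alpha_1(\bar D-\bar D'))\|, \tag{6}
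$$

$$
\|q^*(S,\bar D)-q^*(S',\bar D)\|\le C(1+\|\bar D\|)\,\|\Lambda_S-\Lambda_{S'}\| . \tag{7}
$$

**Proof.** The functional is continuous and strongly convex, and $L^2_{ad}$ is closed and convex. So the minimizer exists and is unique. Equation (5) is the pointwise form of its variational inequality, and the norm bound follows from $J_S(q^*)\le J_S(0)$.

Let $q,q'$ minimize two such functionals $J,J'$. Adding their variational inequalities gives

$$(\operatorname{ess\,inf}\alpha_2)\,\|q-q'\|\le\|\nabla J(q')-\nabla J'(q')\|.$$

Together with Lemma 3.2(1), this yields (6) and (7). ∎

The next lemma is a simple form of velocity averaging [8].

**Lemma 3.4.** *Let regular $S_n$ converge uniformly to a continuous function $S$, and let $g_n\rightharpoonup0$ in $L^2(Z)$. Then $\|\Lambda_{S_n}g_n\|\to0$.*

**Proof.** Divide $[0,d]$ into intervals $J_i$ of length $\tau$, and put $X_ig=\int_{J_i}g(x+s\Omega)\,ds$. By Plancherel's theorem,

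$$\|X_ig_n\|^2\le C\int_{\mathbb R^3}|\hat g_n(k)|^2\int_{\mathbb S^2}\Big|\int_{J_i}e^{\mathrm i sk\cdot\Omega}ds\Big|^2d\Omega\,dk .$$

The integral over $\mathbb S^2$ tends to zero as $|k|\to\infty$. The functions $\hat g_n$ are bounded in $L^2\cap L^\infty$ and tend to zero pointwise. Hence $\|X_ig_n\|\to0$.

Let $R_n$ be the operator $R$ for $S_n$. Then $R_n(S_ng_n)=\int_0^\ell v(s)g_n(x+s\Omega)\,ds$ with $0\le v\le S_{\max}$. The oscillation of $v$ on each $J_i\subset[0,\ell]$ is at most $\varrho(\tau)+2\|S_n-S\|_\infty$. Here $\varrho(\tau)\to0$ as $\tau\to0$, independently of $n$ and of the initial state. Using Cauchy–Schwarz on the last, incomplete interval, we get

$$
|R_n(S_ng_n)|\le S_{\max}\sum_i|X_ig_n|+C\big(\varrho(\tau)+\|S_n-S\|_\infty+\sqrt\tau\big)\Big(\int_0^dg_n(x+s\Omega)^2ds\Big)^{1/2}.
$$

The right side does not depend on $\epsilon$. Apply (4), let $n\to\infty$, and then let $\tau\to0$. ∎

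We now show that optimization cannot hide a persistent difference between dose operators.

**Lemma 3.5.** *Let two sequences $S_n^\pm$ of regular stopping powers converge uniformly to the same continuous function, and write $\Lambda_n^\pm=\Lambda_{S_n^\pm}$. Suppose that $\|\Lambda_n^+g-\Lambda_n^-g\|\not\to0$ for some $g\in L^2(Z)$. Then there is $\bar D\ge0$ with $\|q^*(S_n^+,\bar D)-q^*(S_n^-,\bar D)\|\not\to0$.*

**Proof.** Every $g$ is a difference of two functions that are at least $1$, so we may assume $g\ge1$. We pass to a subsequence on which $\|\Lambda_n^+g-\Lambda_n^-g\|$ is bounded away from zero. Further subsequences are taken without comment.

By (5), the function $q_n=\bar q+\alpha_2^{-1}\Lambda_n^+g$ is the optimal plan for $S_n^+$ and the prescription $\bar D_n=D_{S_n^+}q_n+g/\alpha_1\ge0$. These prescriptions are bounded in $L^2$, so $\bar D_n\rightharpoonup\bar D\ge0$. By (6) and Lemma 3.4, $q^*(S_n^+,\bar D)-q_n\to0$.

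Suppose that also $q^*(S_n^-,\bar D)-q_n\to0$. By (5), $q^*(S_n^-,\bar D)=(\bar q+\alpha_2^{-1}\Lambda_n^-g_n)^+$ for a bounded sequence $g_n$, and we may assume $g_n\rightharpoonup g'$. Lemma 3.4 gives

$$(\bar q+\alpha_2^{-1}\Lambda_n^-g')^+-q_n\to0\qquad\text{in }L^2\text{ and almost everywhere}.$$

Since $g\ge1$, we have $q_n\ge C^{-1}\min(\operatorname{dist}(x,\partial Z),\epsilon_{\max}-\epsilon)$. At almost every point, the argument of the positive part is therefore eventually positive. Thus $\Lambda_n^-g'-\Lambda_n^+g\to0$ almost everywhere, and also in $L^2$ by Lemma 3.2(1).

Apply $\mathcal A_\tau$, let $n\to\infty$, and then let $\tau\to0$. Lemma 3.2(3) gives $g'=g$, which contradicts the choice of the first subsequence. ∎

## 4 Construction of the stopping power

In this section neither modulus is Osgood. We translate and dilate $x$, and replace $\epsilon$ by an increasing affine function $t$ of $\epsilon$. This changes the coefficients, the moduli and the voxel sizes only by constant scalings. We may therefore assume that

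$$\{|x|\le7\}\subset Z,\qquad I=[t_{\min},4]\ \text{ with }\ t_{\min}\le-5,\qquad S_{\min}<1<S_{\max}.$$

The modulus $\omega=\min(\omega_1,\omega_2)$ is not Osgood, because $1/\omega\le1/\omega_1+1/\omega_2$.

We regard $t$ as time and $c=1/S$ as a speed. A particle on the line $x=y+s\Omega$, with $y\perp\Omega$, moves according to

$$
s'(t)=c(y+s(t)\Omega,\,t). \tag{8}
$$

We call $p=|y|^2$ the *parameter* of the line.

Fix a bounded convex neighbourhood $\mathcal N$ of $\bar Z\times I$. On it, or on $\bar Z\times I$, we use the norm

$$\|v\|_\omega=\sup|v|+\sup\frac{|v(x,t)-v(x',t')|}{\omega(|x-x'|+|t-t'|)} .$$

Choose $0<\gamma\le1/200$ so small that $\|S-1\|_\omega\le3\gamma$ on $\bar Z\times I$ implies $S\in\mathcal S$. This is possible because $\omega$ is subadditive. Note that $\|c-1\|_\omega\le\gamma$ implies $\|1/c-1\|_\omega\le2\gamma$.

We first select the parameters of the lines to be affected. The set below is a Beurling–Carleson set of positive measure. The link between the Beurling–Carleson condition and $\int dr/\omega$ is due to Ahern [1] and Shapiro [13], and a relative of statement 2 is [9, Theorem 3.6]. We prove the version we need.

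**Lemma 4.1.** *Let $\tilde\omega$ be a non-Osgood modulus. There are compact sets $B\subset[1,2]$ of arbitrarily small positive measure with the following properties, where $F(p)=|B\cap(-\infty,p]|$ and $G(p)=p-F(p)$.*

1. *$G$ is an increasing homeomorphism of $\mathbb R$. The non-decreasing function $f=F\circ G^{-1}$ satisfies $|f(z)-f(z')|\le4\tilde\omega(|z-z'|)$.*
2. *Put $\mu_p(w)=\min_\pm|f(G(p)\pm w)-f(G(p))|$. There are $w_0\in(0,1/4]$ and a set $B_0\subset B$ of positive measure such that*

$$50\int_0^{w_0}\frac{dw}{\mu_p(w)}\le1\qquad\text{for all }p\in B_0 .$$

**Proof.** Take $k_0$ large. For $k\ge k_0$, let $r_k$ be the least solution of $\tilde\omega(r)=2^{-k}$. Concavity gives $r_{k+1}\le r_k/2$, so $b_k=2^kr_k$ is non-increasing. Also $b_k\le2\int_{r_k/2}^{r_k}dr/\tilde\omega$, so $\sum b_k<\infty$. Put $e_k=b_k-b_{k+1}$.

Start from $[1,1+2^{-k_0}+r_{k_0}]$. Generation $k$ consists of $2^{k-k_0}$ intervals of length $2^{-k}+r_k$. To obtain the next generation, split each of them by removing a central open gap of length $2^{-k}e_k$, which may be empty. Let $B$ be the intersection of all generations. Each interval of generation $k$ meets $B$ in measure $2^{-k}$ and its complement in measure $r_k$. In particular, $|B|=2^{-k_0}$.

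Suppose that $\Delta=F(p)-F(p')>0$, and choose $k$ with $2^{1-k}<\Delta\le2^{2-k}$. Then $[p',p]$ overlaps at least three intervals of generation $k$, so it contains one. Hence $G(p)-G(p')\ge r_k$ and $\Delta\le4\tilde\omega(G(p)-G(p'))$. If $\Delta=0$, then $G(p)-G(p')=p-p'$. This proves statement 1.

Summation by parts gives $\sum ke_k<\infty$. Moreover, $e_k\log(1/e_k)\le ke_k+\exp(-k)$. Summing over the components $J$ of $[0,3]\setminus B$, we obtain

$$\int_B\int_{[0,3]\setminus B}\frac{dp'\,dp}{|p-p'|}\le C\sum_J|J|\log\frac6{|J|}<\infty .$$

Thus almost every $p\in B$ is a density point at which the inner integral is finite. Near such a point, $|F(p')-F(p)|\ge|p'-p|/2$. We substitute $z=G(p')$ and use $G'=1_{\mathbb R\setminus B}$ almost everywhere. This shows that $1/|f(z)-f(G(p))|$ is integrable near $z=G(p)$. So $1/\mu_p$ is integrable near $0$ for almost every $p\in B$, and statement 2 follows by taking $w_0$ small. ∎

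Next we prescribe one trajectory on every line at once. Let $u(t,p)$ and $\partial_tu(t,p)$ be continuous, with $|u|\le1/2$ and $u=0$ for $|t|\le1$. Suppose that $p\mapsto p+u(t,p)$ is strictly increasing. Define $\xi$, $P=P(x,t)$ and the radial speed $c$ *generated by* $u$ through

$$
\xi(t,p)=\operatorname{sign}(t)\sqrt{t^2+u(t,p)},\qquad P+u(t,P)=|x|^2-t^2,\qquad c(x,t)=(\partial_t\xi)(t,P). \tag{9}
$$

At $x=y+\xi(t,p)\Omega$ with $|y|^2=p$, we have $P=p$. Hence $s=\xi(t,p)$ solves (8) on every line with parameter $p$.

Fix a smooth even function $\chi$ that vanishes on $[0,2]$, increases strictly on $[2,3]$, and equals $1$ on $[3,\infty)$. Take $B$ from Lemma 4.1 with $\tilde\omega=\gamma'\omega$, where $\gamma'>0$ is small. Let $\xi_0$ and $c_0$ be generated by

$$u_0(t,p)=-\chi(t)F(p).$$

Then $c_0=1$ for $|t|\le2$. For $|t|\ge2$,

$$
c_0=\Phi(|t|,F(P)),\qquad\Phi(\tau,\phi)=\frac{\tau-\chi'(\tau)\phi/2}{\sqrt{\tau^2-\chi(\tau)\phi}} .
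$$

For $P=P(x,t)\ge P'=P(x',t')$, we have on $\mathcal N$

$$G(P)-G(P')\le\big(P-\chi(t)F(P)\big)-\big(P'-\chi(t)F(P')\big)\le C(|x-x'|+|t-t'|).$$

Since $F(P)=f(G(P))$ and $\Phi(\tau,0)=1$, it follows that $\|c_0-1\|_\omega\le C(\gamma'+|B|)$. We fix $\gamma'$ and $B$ so that $\|c_0-1\|_\omega\le\gamma/2$.

On $[3,5]\times[0,1/2]$ we have $\partial_\phi\Phi\ge1/(2\tau^2)\ge1/50$. By continuity, there is $t_1\in(2,3)$ such that $\partial_\phi\Phi\ge0$ on $[t_1,5]\times[0,1/2]$. We record three properties of $c_0$.

- For $t_1\le|t|\le5$, it is non-decreasing in $|x|$.
- For $3\le|t|\le5$, it equals $\Phi(|t|,f(|x|^2-t^2))$.
- For $|t|\le t_1$, it is uniformly Lipschitz in $x$ on $\mathcal N$, because $\chi(t)\le\chi(t_1)<1$.

We follow particles whose initial state lies in

$$
U=\{(y+s\Omega,\Omega,t):\ y\perp\Omega,\ |y|^2\in B_0,\ -5\le t\le-4,\ |s-\xi_0(t,|y|^2)|\le w_0\}.
$$

This set has positive measure in $Y$. For such a particle, write $w(t)=s(t)-\xi_0(t,p)$. All speeds used below are within $1/50$ of $1$. Hence $|w'|\le1/40$, $|w|\le1/2$ and $|x|\le5.7$ up to the final time $t=4$.

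**Lemma 4.2.** *Let $0<h\le w_0/12$ and $|\tilde c-1|\le1/50$. Suppose that, for $|x|\le6$ and $|t|\ge t_1$, the value $\tilde c(x,t)$ lies between the minimum and the maximum of $c_0(\cdot,t)$ on the ball $|x'-x|\le2h$. Then every particle from $U$ moving with speed $\tilde c$ satisfies:*

1. *$|w(-t_1)|\le12h$;*
2. *if $\pm w(t_1)>12h$, then $\pm w(4)\ge w_0$.*

**Proof.** Let $x$ be the position at a time with $|t|\ge t_1$, and let $|x'-x|\le2h$. Then

$$|x'|^2-t^2-\big(p+u_0(t,p)\big)=w(2\xi_0+w)+e,\qquad|e|\le24h .$$

The factor $2\xi_0+w$ has the sign of $t$ and absolute value at least $3$. If $|w|\ge12h$, the right side therefore has the sign of $tw$ and absolute value at least $|w|$. We compare $c_0(x',t)$ with $\partial_t\xi_0=\Phi(|t|,F(p))$, using the properties above. At almost every time with $|w|>12h$, this gives

$$
\operatorname{sign}(t)\,\frac{d|w|}{dt}\ge\begin{cases}0,&|t|\ge t_1,\\ \mu_p(|w|)/50,&|t|\ge3.\end{cases}
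$$

If statement 1 failed, we would have $12h<|w|\le w_0$ throughout $[-4,-3]$. Integration would give $1\le50\int_{12h}^{w_0}dw/\mu_p<1$.

In statement 2, $w$ keeps its sign on $[t_1,4]$ and $|w|$ does not decrease there. If $|w(4)|<w_0$, the same contradiction arises on $[3,4]$. ∎

A displacement of order $h$ in the middle of the path thus decides where the particle stops. We produce this displacement by a wave in the speed. The wave causes no net displacement of the prescribed trajectories, but its time average at a fixed point is not zero, and a voxel model sees that average. This is the mechanism of Stokes drift.

**Lemma 4.3.** *Let $I'\subset(1,2)$ be an open interval, and let $a\in C_c^\infty(I')$ with $0\le a\le1/2$. Given $A\ge1$ and $h>0$, put $\beta=h/A$ and $\eta=\pm Ah$. Let $c$ be generated by*

$$u(t,p)=\beta\,a(t)\sin\frac{p+\eta t}{\beta}.$$

*There is a constant $C_a$, independent of $A$ and $h$, such that the following holds when $h$ is small enough in terms of $a$ and $A$.*

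1. *$\|c-1\|_\omega\le C_aA^2h/\omega(h)$.*
2. *In any voxel model of $1/c$ of size $h$, the increment of $s(t)-t$ over $I'$ along any trajectory in $Z$ differs from $\eta\int a^2/(4t)\,dt$ by at most $C_ah$.*

**Proof.** We assume $A^2h\le1$, so that $\beta\le h\le|\eta|$ and $\eta^2\le h$. All implied constants below are independent of $A$ and $h$. By (9), the phase $\theta(x,t)=(P+\eta t)/\beta$ solves

$$\beta(\theta+a\sin\theta)=|x|^2-t^2+\eta t, \tag{10}$$

and

$$c=\Big(1+\frac{\eta a\cos\theta+\beta a'\sin\theta}{2t}\Big)\Big(1+\frac{\beta a\sin\theta}{t^2}\Big)^{-1/2}=1+\frac{\eta a\cos\theta}{2t}+O(h). \tag{11}$$

Equation (10) gives $|\nabla_{x,t}\theta|\le C/\beta$. Hence $|c-1|\le CAh$ and $|\nabla_{x,t}c|\le CA^2$. Statement 1 follows from $\min(r,h)\le h\,\omega(r)/\omega(h)$, which holds by concavity.

For statement 2, define on $Z\times I'$

$$H(x,t)=\frac{(a-a^3/2)\sin\theta+(a^2/4)\sin2\theta}{4t^2},\qquad|H|\le1 .$$

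The $\theta$-derivative of the numerator is $(a\cos\theta-a^2/2)(1+a\cos\theta)$. By (10), $\beta(1+a\cos\theta)\,\partial_t\theta=-2t+O(|\eta|)$. Hence

$$\beta\,\partial_tH=-\frac{a\cos\theta-a^2/2}{2t}+O(|\eta|),$$

and (11) becomes

$$c=1+\frac{\eta a^2}{4t}-\eta\beta\,\partial_tH+O(h).$$

The speed in a voxel $Q$ is $\big(\int c^{-1}dm_Q\big)^{-1}=\int c\,dm_Q+O(\eta^2)$. We integrate it over the time interval that the particle spends in $Q$. The term containing $H$ contributes at most $2|\eta|\beta=2h^2$ in absolute value. The particle visits $O(1/h)$ voxels, so these contributions sum to $O(h)$. ∎

**Proposition 4.4.** *There are a radial $S\in\mathcal S$ and a subsequence $h_n\downarrow0$ of the prescribed voxel sizes with the following property. In every voxel model of $S$ of size $h_n$, every particle from $U$ satisfies $(-1)^nw(4)\ge w_0$.*

**Proof.** For $n\ge1$, let $I_n=(1+2^{-n},1+2^{1-n})$. Fix $a_n\in C_c^\infty(I_n)$ with $0\le a_n\le1/2$ and $a_n\not\equiv0$. We obtain $u_n$ by adding to $u_{n-1}$ the wave of Lemma 4.3, with $a=a_n$, $A=A_n$, $h=h_n$ and $\eta=(-1)^nA_nh_n$. Let $\xi_n$ and $c_n$ be generated by $u_n$. The summands have disjoint supports in $t$, so $c_n-c_{n-1}$ is the function $c-1$ of that lemma.

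We choose $A_n$ and $h_n$ by induction, with $h_0=1$. Let $L$ be a Lipschitz constant in $x$ of $c_{n-1}$ for $|x|\le7$ and $|t|\le t_1$. By Gronwall's lemma there is $M\ge1$, depending only on $L$, such that on any interval of length at most $6$,

$$|v'|\le L|v|+(2L+1)h\quad\Longrightarrow\quad|v(t)|\le M(|v(t')|+h)\ \text{ for all }t,t'. \tag{12}$$

First choose $A_n\ge1$ with $A_n\int a_n^2/(4t)\,dt>26M+C_{a_n}$. Then choose $h_n<\min(h_{n-1},w_0/12)$ so small that Lemma 4.3 applies and

$$\|c_n-c_{n-1}\|_\omega\le2^{-n-1}\min(\gamma,h_{n-1}).$$

This is possible because $h/\omega(h)\le\int_0^hdr/\omega\to0$. The limit $c=\lim c_n$ satisfies $\|c-1\|_\omega\le\gamma$, so $S=1/c$ belongs to $\mathcal S$.

Consider a voxel model of size $h=h_n$, with speed $\tilde c$, and a particle from $U$. Since $c=c_0$ for $|t|\ge t_1$, Lemma 4.2 applies. Put $v=s-\xi_{n-1}(t,p)$. Then $v=w$ at $t=\pm t_1$, and $v=s-t$ on $I_n$.

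Outside $I_n$ we have $|c-c_{n-1}|\le h$. Thus $|\tilde c-c_{n-1}|\le(2L+1)h$ along the path for $t\in[-t_1,t_1]\setminus I_n$, and (12) applies on both components of this set. Since $|v(-t_1)|\le12h$, we get $|v|\le13Mh$ at the left end of $I_n$. By Lemma 4.3 and the choice of $A_n$, we get $(-1)^nv>13Mh$ at its right end.

By (12), $|v|$ cannot return to $12h$ at any later time up to $t_1$. So $(-1)^nw(t_1)>12h$, and Lemma 4.2(2) completes the proof. ∎

## 5 Convergence and divergence of optimal plans

It remains to see the displacement in the dose when scattering is present. In the setting of Section 4, say that a particle from $U$ *leads* if $w(4)\ge w_0/2$, and that it *lags* if $w(4)\le-w_0/2$. We isolate the unscattered particles by localizing near one line, as is usual in inverse transport theory [3].

**Lemma 5.1.** *There are a set $U_0\subset U$ of positive measure, an indicator function $g_0$ on $Z$, and $\delta_0>0$ with the following property. For every regular $S$ with $|1/S-1|\le1/50$ and almost every state in $U_0$, we have $\Lambda_Sg_0\ge2\delta_0$ if the particle leads, and $\Lambda_Sg_0\le\delta_0$ if it lags.*

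**Proof.** Take a line $y_0+\mathbb R\Omega_0$ whose parameter $p_0$ is a density point of $B_0$. Put $s_0=\xi_0(4,p_0)$. For $0<\nu\le w_0/8$, let $g_0$ be the indicator of the points of $Z$ that lie within distance $\nu$ of this line and satisfy $x\cdot\Omega_0\ge s_0$.

Let $U_0$ consist of the states in $U$ for which

$$|\xi_0(4,p)-s_0|\le\nu\qquad\text{and}\qquad|y+s\Omega-y_0-s\Omega_0|\le\nu\ \text{ for all }|s|\le6 .$$

This set has positive measure by the choice of $p_0$.

A lagging particle from $U_0$ never meets $\{g_0=1\}$, so $R(Sg_0)=0$. A leading particle travels a length of at least $w_0/4$ in that set, so

$$R(Sg_0)\ge\tfrac14S_{\min}w_0\,e^{-d\|\sigma_t\|_\infty}=:2\delta_0 .$$

By Lemma 3.2(2), the remaining part of $\Lambda_Sg_0$ lies between $0$ and $C\sqrt\nu$. Choose $\nu$ with $C\sqrt\nu\le\delta_0$. ∎

**Proof of Theorem 2.2.**

*Part (a).* Let regular $S_n$ converge uniformly to $S\in\mathcal S$. Extend all stopping powers by their final values for $\epsilon>\epsilon_{\max}$. Let $\zeta$ be a polygon in $Z$, parametrized by arc length, and consider

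$$E'(s)=S(\zeta(s),E(s)),\qquad E(0)=\epsilon .$$

If $\omega_2$ is Osgood, the solution is unique by Osgood's theorem [12]. If $\omega_1$ is Osgood, the same theorem applies to the inverse function, which solves $ds/dE=1/S(\zeta(s),E)$. In either case, the Arzelà–Ascoli theorem shows that the solutions $E_n$ belonging to $S_n$ converge to $E$.

Let $g$ be bounded. The $k$-th term of (3) for $S_n$ is an integral over polygons $\zeta$ with $k+1$ segments. The variables are the segment lengths in $(0,d)$ and the $k$ directions after scattering. If $l$ denotes the total length, the integrand is

$$b(\zeta)\,g(\zeta(l))\,S_n(\zeta(l),E_n(l))\,1_{\{E_n(l)<\epsilon_{\max}\}} .$$

Here $b$ is the product of the attenuation and scattering factors. It is bounded, does not depend on $n$, and is set to zero if $\zeta$ leaves $Z$. The integrand converges unless $E(l)=\epsilon_{\max}$, which happens for at most one length of the last segment.

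By dominated convergence and (4), $\Lambda_{S_n}g$ converges in $L^2$ to a limit $\Lambda_Sg$ that does not depend on the approximating sequence. By Lemma 3.2(1) and density, this extends to all $g\in L^2(Z)$.

The convergence holds in operator norm. Otherwise there would be indices $n_j,n_j'\to\infty$ and unit vectors $g_j\rightharpoonup g$ with $\|(\Lambda_{S_{n_j}}-\Lambda_{S_{n_j'}})g_j\|$ bounded away from zero. But the contribution of $g$ tends to zero by the previous step, and that of $g_j-g$ tends to zero by Lemma 3.4.

The proof of Proposition 3.3 now applies to the limit operator $D_S=\Lambda_S^*$. It gives a unique minimizer $q^*(S,\bar D)$ satisfying (5), and (7) gives the convergence of the plans.

Suppose that the convergence of voxel plans were not uniform. Then there would be $S^{(n)}\in\mathcal S$, each with two voxel models of size at most $1/n$, whose plans stay a fixed distance apart. By Arzelà–Ascoli, a subsequence of $S^{(n)}$ converges uniformly to some $S\in\mathcal S$. So do both sequences of voxel models, which contradicts what we have just proved.

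*Part (b).* Take $S$ and $h_n$ from Proposition 4.4, and let $q_0=1_{U_0}$. By Lemma 5.1,

$$\langle D_{S_{h_n}}q_0,g_0\rangle=\int_{U_0}\Lambda_{S_{h_n}}g_0\quad\begin{cases}\ge2\delta_0|U_0|,&n\text{ even},\\ \le\delta_0|U_0|,&n\text{ odd}.\end{cases}$$

So the doses have no weak limit. Lemma 3.5, applied to $S_{h_{2n}}$ and $S_{h_{2n+1}}$, gives $\bar D\ge0$ for which the plans do not converge.

*Part (c).* Fix a scan $m_1,\dots,m_N$. By counting dimensions, there is a non-zero polynomial $\Pi$ with $\int\Pi(|x|^2)\,dm_j=0$ for all $j$. Fix $a\in C_c^\infty(-1,1)$ with $\int a=1$. For small $\eta>0$, let $\tilde S$ be the mollification of $1/c_0$ in $x$ at radius $h=\eta^2$. Put

$$S^\pm=\tilde S\pm\eta\,a(t)\,\Pi(|x|^2).$$

These functions have identical data. For small $\eta$ they satisfy $\|S^\pm-1\|_\omega\le3\gamma$ on $\bar Z\times I$, so they lie in $\mathcal S$.

Consider a particle from $U_0$. Lemma 4.2 applies to the speeds $1/S^\pm$. On $[-t_1,-1]$ and $[1,t_1]$, estimate (12) applies to $w$, with the Lipschitz constant of $c_0$. Hence $w(-1)=O(\eta^2)$. On $[-1,1]$ we have $\tilde S=1$, $\xi_0=t$ and $s=t+O(\eta)$. Therefore

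$$w(1)=\mp\eta\,\Pi_a(p)+O(\eta^2),\qquad\Pi_a(p)=\int a(t)\,\Pi(p+t^2)\,dt .$$

The polynomial $\Pi_a$ has the same leading term as $\Pi$, so it has finitely many zeros. Hence $|\Pi_a(p)|$ is bounded away from zero on a subset of $U_0$ of measure at least $|U_0|/2$. On this subset, for small $\eta$, estimate (12) and Lemma 4.2(2) give $w(4)\ge w_0$ in one medium and $w(4)\le-w_0$ in the other.

Now mollify $\tilde S$ in $t$ as well. This preserves its Lipschitz constant in $x$, the bound on $\|S^\pm-1\|_\omega$, and the difference $S^+-S^-$. If the radius is small enough, Gronwall's lemma shows that all final positions move by less than $w_0/2$. By Lemma 5.1, we have found smooth $S^\pm\in\mathcal S$, with identical data and as uniformly close to $1/c_0$ as we wish, such that

$$\|\Lambda_{S^+}g_0-\Lambda_{S^-}g_0\|\ge\delta_0\sqrt{|U_0|/2}. \tag{13}$$

Neither $g_0$ nor the right side depends on the scan.

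Suppose that (c) is false, and let $\bar D_1,\bar D_2,\dots$ be dense in the non-negative cone of $L^2(Z)$. Finite unions of scans are scans. So for each $n$ there is a scan such that smooth members of $\mathcal S$ with identical data have plans within $1/n$ of each other, for each of $\bar D_1,\dots,\bar D_n$.

For this scan, choose $S_n^\pm$ satisfying (13) within distance $1/n$ of $1/c_0$. Then $q^*(S_n^+,\bar D)-q^*(S_n^-,\bar D)\to0$ for every $\bar D=\bar D_k$. By (6), the same holds for every $\bar D\ge0$. This contradicts (13) and Lemma 3.5. ∎

## 6 Remarks and further discussion

- **A lower bound for every planning method.** Strong convexity gives $J_S(q)-\min J_S\ge\frac12(\operatorname{ess\,inf}\alpha_2)\|q-q^*\|^2$. In the situation of (c), any plan computed from the data of a scan therefore exceeds the optimal cost by at least $(\operatorname{ess\,inf}\alpha_2)\,\delta^2/8$ for one of $S^\pm$. This bound does not depend on the resolution.

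- **An explicit prescription.** Suppose that $\bar q=0$, that the weights are constant, and that $\alpha=\alpha_1/\alpha_2$ is small. Then (5) gives $q^*(S,g_0)=\alpha\Lambda_Sg_0+O(\alpha^2)$ in $L^2$, uniformly over regular $S$. So (b) and (c) both hold with $\bar D=g_0$, for all voxel models and all scans. This prescribes a constant dose on a thin cylinder and zero elsewhere.

- **Layered and separable media.** Let $S=S(x_1,\epsilon)$ be continuous. A particle obeys $dx_1/d\epsilon=\Omega_1/S$. Solutions from a common point with different values of $\Omega_1$ are strictly ordered at all later energies. Two distinct solutions with the same $\Omega_1$ enclose an interval at some rational energy, and at a given energy these intervals are disjoint for different $\Omega_1$. Hence uniqueness from that point fails for at most countably many values of $\Omega_1$. For continuous products $S=\rho(x)S_0(\epsilon)$, separation of variables gives uniqueness on every polygon, and the convergence proof of (a) applies unchanged. The counterexample thus needs a genuine coupling of position and energy. It marks the limit of a theory based on continuity assumptions, and we do not propose it as a model of tissue.

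- **Other functionals.** The divergence of the doses in (b) concerns the state equation alone, so it does not depend on the cost. The statements about plans use the integration over energy in the dose, through Lemma 3.2. We do not know whether the same threshold holds for the energy-resolved tracking functional in the main theorem of [7].
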